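# Finite Automata Learn Approximate Nash Equilibria under Arbitrarily Long Delays with Bounded Jitter

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed agents play a finite game with random unit rewards. Each agent sees only its own rewards, and these depend on aged strategies of the others. For reward-penalty automata, accuracy is known to conflict with tolerance of delay. We show that the conflict can be removed. Given the number $n$ of agents, the number of actions, a tolerance $\varepsilon$, and a bound $\sigma$ on the jitter of the delays, we construct one finite-state automaton for each agent. If all agents use them, then in every game and for delays of any length $\tau$, they play one fixed $\varepsilon$-Nash equilibrium with probability at least $1-\varepsilon$ at each stage after $n\tau+T_0$. Neither the automata nor $T_0$ depend on $\tau$ or on the payoffs. The automata signal through the timing of rare exploratory moves. For small $\varepsilon$, no learning rule improves on $n\tau$ in the worst case, and no finite automata work for all $\sigma$ if the jitter is adversarial.

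## 1 Introduction

An agent that learns from old information corrects errors which the other agents may have corrected already. If it reacts strongly, the system oscillates. If it reacts weakly, the system settles far from equilibrium. Billard [1994] found this conflict for reward-penalty automata and regarded it as a fundamental problem of learning with delayed information.

The usual remedy is to learn slowly compared with the delay. An agent must then know the delay, measure it, or reduce its step size forever. None of these is open to a fixed finite automaton, because the delay may exceed every time scale that the automaton has. We ask whether such an automaton can nevertheless be accurate at all delays.

The answer is yes, provided that the *jitter* is bounded. By jitter we mean the expected deviation of a delay from its central value. The central values themselves are unknown, arbitrarily large, and may differ for each pair of agents.

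Theorem 1 gives finite automata that, with probability at least $1-\varepsilon$, settle on an $\varepsilon$-Nash equilibrium and play it at all but an $\varepsilon$ fraction of the stages. It covers every game of a given size, with no zero-sum, potential or genericity assumption. An agent needs its own index, the size of the game, $\varepsilon$, and the jitter bound. It receives one reward bit per stage and no time stamps. The learning time is $n\tau+T_0$, where $\tau$ is the largest central delay. Thus accuracy and delay contribute to it additively.

The automata avoid instability by removing the feedback loop. Each agent explores at a sparse periodic set of stages, and the choice of this set carries a message. An agent can recover its own payoffs, and the messages of the agents that influence it, whatever those agents play at the remaining stages. Information then flows one way, from payoffs to messages to strategies, and a delay only postpones its arrival.

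Three complementary results mark the limits.

- No rule beats $n\tau$ in the worst case, even with unlimited memory and knowledge of $\tau$ (Theorem 2).
- No finite automata tolerate adversarial jitter of every size (Theorem 3).
- Smooth rules with one nondegenerate rest state for each constant input do suffer from Billard's conflict, in most games of a matching-pennies family (Theorem 4).

Section 2 reviews earlier work. Section 3 gives the model and the main theorem. Section 4 builds the automata, and Section 5 analyzes them. Section 6 proves the limits, and Section 7 concludes.

## 2 Related Work

Lakshmivarahan and Narendra [1982] showed that reward-penalty automata with a small penalty approach the mixed equilibrium of a $2\times2$ zero-sum game. Billard [1994] added delays and a second level of decisions, and estimated the delay at which oscillations begin. We use his model of aged information. Similar instabilities, and an adaptive remedy, were studied in computational ecologies [Huberman and Hogg, 1988; Hogg and Huberman, 1991].

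Without delay, approximate equilibria of general games can be found by uncoupled random search [Hart and Mas-Colell, 2006]. Regret testing does this from an agent's own payoffs, in two-player games [Foster and Young, 2006] and in generic games with more players [Germano and Lugosi, 2007]. Babichenko [2012] obtains almost sure convergence from own payoffs, which is a stronger mode of convergence than ours. The evident way to accommodate a delay in such rules is to make each test outlast it. This requires a counter that depends on $\tau$.

With delay, convergence is known for special classes of games. Decreasing step sizes give results for potential games [Coucheney et al., 2015], monotone games [Héliou et al., 2020], and zero-sum games and coarse correlated equilibria [Bistritz et al., 2022]. With gradient feedback, Fujimoto et al. [2026] prove linear convergence in bilinear games with a known delay. Esposito et al. [2026] obtain optimal regret in zero-sum games with unknown delays by keeping track of the pending rounds. Several of these results allow more irregular delays than ours, or give guarantees against arbitrary opponents, which ours does not. We know of no earlier rule that learns approximate Nash equilibria of all games, at all constant delays, with a finite memory independent of the delay.

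Several of our tools are borrowed. Signaling through play is familiar from uncoupled dynamics [Hart and Mansour, 2010] and multi-player bandits [Boursier and Perchet, 2019]. Sparse patterns that remain recognizable under unknown shifts come from multiple-access coding [Massey and Mathys, 1985; Chung et al., 1989]. Ours use a Sidon set in the manner of Erdős and Turán [1941]. Giving each agent its own probing period resembles extremum seeking [Frihauf et al., 2012]. Randomly shifted rounding is used by Saks and Zhou [1999] and Impagliazzo et al. [2022]. Recomputing a protocol in layers is a standard route to self-stabilization [Awerbuch and Varghese, 1991]. The new step is Lemma 5, which identifies the unknown payoffs and decodes the unsynchronized senders at the same time, regardless of their current strategies.

## 3 The Model

The model is developed in three steps: the agent, the game, and the delay. A fourth step states the main result.

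*Step 1: One Agent - m Actions*

The actions are $1,\dots,m$, with $m\ge2$. An agent with fewer actions may duplicate one. A *finite automaton* has finitely many states and an initial distribution on them. Each state prescribes a mixed strategy. At stage $t=0,1,\dots$, agent $i$ draws an action from its prescribed strategy $x_i(t)$ and receives a reward $r_i(t)\in\{0,1\}$. It then changes state by a fixed randomized rule, which may use only its state, action and reward.

*Step 2: n Agents - One Game*

There are $n\ge2$ agents. The table $u_i:\{1,\dots,m\}^n\to[0,1]$ gives the reward probabilities of agent $i$, and is extended multilinearly to mixed strategies. No agent knows any table, including its own. A profile $x$ is an *$\varepsilon$-equilibrium* if $u_i(a,x_{-i})\le u_i(x)+\varepsilon$ for every agent $i$ and action $a$.

The *influence* $I_{ij}$ is the largest change in $u_i$ between two pure profiles that differ only in the action of $j$. By multilinearity, it also bounds the effect of any change in the mixed strategy of $j$.

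Billard's two-level games have $n=2$ and $m=4$, an action being a group decision together with an action decision.

*Step 3: Delayed Information*

Let $\mathcal F_t$ be the history up to and including the states at stage $t$. Integer delays $d_{ij}(t)\ge0$ are drawn from any law depending on $\mathcal F_t$, independently of the current actions given $\mathcal F_t$. If agent $i$ takes action $a$, it is rewarded with probability $u_i\big(a,(x_j(t-d_{ij}(t)))_{j\ne i}\big)$. The strategies at negative times, called the *prehistory*, are arbitrary. With $d_{ii}=0$,

$$E[r_i(t)\mid\mathcal F_t,d(t)]=u_i\big(x_1(t-d_{i1}(t)),\dots,x_n(t-d_{in}(t))\big).\tag{1}$$

The delays have *jitter at most $\sigma$* if there are constant integers $\tau_{ij}\ge0$ such that

$$E\big[\,|d_{ij}(t)-\tau_{ij}|\ \big|\ \mathcal F_t\big]\le\sigma\qquad\text{for all }i,j,t.\tag{2}$$

Write $\tau=\max\tau_{ij}$. Constant delays have $\sigma=0$. Condition (2) also covers:

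- broadcasts of period $\sigma$ over links of any latency;
- independent random delays with mean absolute deviation at most $\sigma$ from $\tau_{ij}$;
- an adversary who sees the history and moves each delay by at most $\sigma$.

*Step 4: The Main Result*

**Theorem 1.** *For all $n,m\ge2$, $\varepsilon\in(0,1)$ and $\sigma\ge0$, there are finite automata $A_1,\dots,A_n$ and a constant $T_0$ with the following property. Let each agent $i$ use $A_i$, in any game, with any prehistory and any delays of jitter at most $\sigma$. Then there is an $\varepsilon$-equilibrium $x^*$, determined by the game and the random initial states, such that:*

*(a) $\Pr[x(t)=x^*]\ge1-\varepsilon$ for every $t\ge n\tau+T_0$.*

*(b) With probability at least $1-\varepsilon$, the stages with $x(t)=x^*$ have lower density at least $1-\varepsilon$.*

*(c) If the graph with an arc $j\to i$ whenever $I_{ij}\ge\varepsilon$ is strongly connected, then the agents' average payoff at $x^*$ is at least that of the best Nash equilibrium, less $\varepsilon$.*

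*For fixed $n$, both $T_0$ and the number of memory bits are polynomial in $m$, $1/\varepsilon$ and $1+\sigma$.*

## 4 The Automata

We use the constants

$$\gamma=\frac1{\lceil 6n/\varepsilon\rceil},\quad G=\Big\lceil\frac{3nm^n}{\varepsilon}\Big\rceil,\quad \eta=\frac{\gamma}{20nG},\quad J=1+\Big\lceil\frac{2n\sigma}{\eta}\Big\rceil,\quad \delta=\frac{\varepsilon}{3(2n)^n}.$$

The first two steps define the target $x^*$. The remaining three describe how the agents reach it.

*Step 1: Rounding the Payoffs*

Estimates made at widely separated times must give the same rounded table. Otherwise the agents could select different equilibria. At stage 0, agent $i$ therefore draws a *seed* $\xi_i$ uniformly from $\{0,\dots,G-1\}$ and keeps it forever. It rounds a number $y\in[0,1]$ to

$$\gamma\lfloor y/\gamma+\xi_i/G\rfloor\in[0,1].$$

Let $v_i$ be the rounding of the true table $u_i$, so that $|v_i-u_i|\le\gamma$. Call $\xi_i$ *safe* if no entry of $u_i+\gamma\xi_i/G$ lies within $9n\eta$ of a multiple of $\gamma$. With a safe seed, every table within $9n\eta$ of $u_i$ rounds to $v_i$.

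**Lemma 1.** *All seeds are safe with probability at least $1-\varepsilon/3$.*

*Proof.* The $G$ shifts of an entry are spaced $\gamma/G>18n\eta$ apart modulo $\gamma$. Each entry therefore makes at most one seed unsafe, and there are $nm^n$ entries in all. ∎

*Step 2: Choosing an Equilibrium*

An agent cannot hear from agents that do not influence it, so the choice must respect the direction of influence. Call $j\ne i$ a *parent* of $i$ if some change in the action of $j$ alone changes $v_i$ by at least $2\gamma$. Then

$$I_{ij}\ge2\gamma\ \Longrightarrow\ j\text{ is a parent of }i\ \Longrightarrow\ I_{ij}>\gamma.\tag{3}$$

Draw an arc from each parent to its child. The *ancestors* of $i$ are the agents with a path to $i$, including $i$ itself.

Obtain $w_i$ from $v_i$ by fixing at 1 the action of every agent other than $i$ and its parents. Each such replacement changes $v_i$ by at most $\gamma$. Hence $|w_i-u_i|\le n\gamma$.

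A *grid strategy* has probabilities that are multiples of $\gamma/m$. Every strategy is within $\gamma$ of a grid strategy in total variation. Moving a profile to the grid therefore changes each payoff by at most $n\gamma$.

Process the strongly connected components in topological order. Once the earlier components have been assigned strategies, the tables $w_i$ define a finite game among the members of the current component. Among the grid $4n\gamma$-equilibria of this game, choose one with the largest total payoff, breaking ties lexicographically. Such equilibria exist, since a Nash equilibrium moved to the grid is a $2n\gamma$-equilibrium. These choices define $x^*$.

**Lemma 2.** *The profile $x^*$ is an $\varepsilon$-equilibrium of $u$ and satisfies Theorem 1(c). The strategy $x_i^*$ is a fixed function of the list that contains $v_k$ for each ancestor $k$ of $i$ and a blank for every other $k$.*

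*Proof.* The profile is a $4n\gamma$-equilibrium of $w$, hence a $6n\gamma$-equilibrium of $u$, and $6n\gamma\le\varepsilon$.

The tables of the ancestors determine their parents, their components and their tables $w_k$. By induction along the topological order, they determine their strategies in $x^*$.

Under the hypothesis of (c), there is only one component, by (3). Any Nash equilibrium of $u$, moved to the grid, is a $4n\gamma$-equilibrium of $w$ and is thus a candidate in the choice of $x^*$. Moving to the grid, passing from $u$ to $w$, and passing back each cost at most $n\gamma$ in average payoff. ∎

*Step 3: Sending*

A *message* is an array $M(k,h)$, with $1\le k\le n$ and $0\le h\le n-1$, whose entries are rounded tables or blanks. The list $M(\cdot,h)$ is its *layer $h$*. A message is encoded as a string $\mu$ of

$$\ell=n^2\big(1+m^n\lceil\log_2(1+1/\gamma)\rceil\big)$$

bits. Strings that encode no message are read as all blank.

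Let $N=2m\ell$, and define the *markers*

$$c_k=20J(k+2Nk^2),\qquad k=1,\dots,N.$$

For $k\ne l$, the number $(c_k-c_l)/20J$ determines $k-l$ by reduction modulo $2N$, and then determines $k+l$. So the differences of distinct markers are all distinct.

Let $P_1,\dots,P_n$ be the $n$ smallest primes above $240nJN^3/\varepsilon$. The markers are at most $60JN^3$. In each cycle $\mathbb Z_{P_j}$, therefore, distinct markers are at least $20J$ apart, and so are distinct differences of markers.

Relabel the markers as $c(a,k,b)$, where $a$ is an action, $1\le k\le\ell$ and $b\in\{0,1\}$. Put

$$S(\mu,a)=\{c(a,k,\mu_k):1\le k\le\ell\}.$$

Agent $j$ holds a message $\mu_j$, a grid strategy $z_j$, and a clock $\kappa_j$ that advances by one at each stage. **It plays the pure action $a$ when $\kappa_j$ is within $3J$ of $S(\mu_j,a)$ modulo $P_j$. Otherwise it plays $z_j$.** Stages of the first kind are *pulses*. They occupy at most $5NJ<\varepsilon P_j/(3n)$ of the $P_j$ residues.

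A listener sees the pulses with an unknown shift. A *pattern* for agent $j$ is a pair $\theta=(\mu,s)$ with $\mu\in\{0,1\}^\ell$ and $s\in\mathbb Z_{P_j}$. Its *centers for action $a$* are the points of $S(\mu,a)+s$. It has $m+1$ disjoint *cells*:

- $C_a(\theta)$, for each action $a$, consists of the residues within $2J$ of a center for $a$.
- $C_0(\theta)$ consists of the residues more than $4J$ from every center.

The gaps between cells absorb the jitter. Two patterns are *close* if they have the same string and their shifts are within $2J$.

**Lemma 3.** *For any patterns $\theta,\theta'$, the cells $C_0(\theta)$ and $C_0(\theta')$ meet. If the patterns are not close, then $C_a(\theta)$ meets $C_0(\theta')$ for every action $a$.*

*Proof.* Each cell $C_0$ omits at most $5NJ<P_j/2$ residues, which gives the first claim. For the second, translate so that $\theta=(\mu,s)$ and $\theta'=(\mu',0)$, with $|s|\le P_j/2$.

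Suppose $|s|>4J$. If $c,c'$ are markers and $c+s$ is within $4J$ of $c'$, then $c'\neq c$ and $c'-c$ is within $4J$ of $s$. At most one difference of markers is that near $s$, so at most one $c$ has this property. Since $\ell\ge2$, some center of $\theta$ for $a$ lies in $C_0(\theta')$.

Suppose $|s|\le4J$ and $\mu_k\ne\mu'_k$ for some $k$. The marker $c(a,k,\mu_k)$ is not a center of $\theta'$. So $c(a,k,\mu_k)+s$ is at least $16J$ from every center of $\theta'$.

Finally, suppose $\mu=\mu'$ and $2J<|s|\le4J$. For $c\in S(\mu,a)$, the point $c+s+2J\,\mathrm{sign}(s)$ lies in $C_a(\theta)$. It is more than $4J$ from $c$ and at least $14J$ from every other marker. ∎

*Step 4: Listening*

Set

$$\Pi=P_1\cdots P_n,\quad R=\Big\lceil\frac{2}{\eta^2}\ln\frac{4\Pi}{\delta}\Big\rceil,\quad B=R\Pi,\quad K=\Big\lceil\frac{4n}{\delta}\Big\rceil,\quad L=KB.$$

Clocks count modulo $L$ and start at independent uniform values. An *epoch* of an agent is one turn of its clock, from $0$ to $L-1$. The first epoch may be incomplete. An epoch consists of $K$ *windows* of $B$ stages. On entering an epoch, the agent picks one of the windows uniformly at random.

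The *phase* of agent $i$ at stage $t$ is

$$\varphi(t)=(\kappa_i(t)\bmod P_1,\dots,\kappa_i(t)\bmod P_n).$$

By the Chinese remainder theorem, each phase occurs exactly $R$ times in a window. For each phase $\varphi$, the agent records its average reward $\bar r(\varphi)$ in the chosen window.

A list of patterns $\theta'_1,\dots,\theta'_n$ is *consistent* if

$$|\bar r(\varphi)-\bar r(\psi)|\le2\eta$$

whenever, for every $j$, the residues $\varphi_j$ and $\psi_j$ lie in a common cell of $\theta'_j$.

*Step 5: Updating*

At the end of an epoch, agent $i$ takes the lexicographically first consistent list. If there is none, it keeps its message and strategy. Otherwise it does the following.

1. For each pure profile $(a_1,\dots,a_n)$, it sets $\hat u(a_1,\dots,a_n)=\bar r(\varphi)$, where $\varphi_j$ is the first center of $\theta'_j$ for $a_j$.
2. It rounds $\hat u$ to a table $\hat v$, and computes its parents from $\hat v$.
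3. It reads a message $M'_j$ from the string of each pattern $\theta'_j$.
4. It forms its new message $M_i$. For all $h$, $M_i(i,h)=\hat v$. For $k\ne i$, $M_i(k,0)$ is blank. For $k\neq i$ and $h\ge1$, $M_i(k,h)$ is the first nonblank entry $M'_j(k,h-1)$ over its parents $j$, or blank if there is none.
5. It sets $z_i$ by applying the function of Lemma 2 to layer $n-1$ of $M_i$. On lists outside the domain of that function, it uses action 1.

The message and $z_i$ change only between epochs. Their initial values are arbitrary.

The state consists of the seed, the clock, the window index, the message, $z_i$, and $\Pi$ counters bounded by $R$. None of these depends on $\tau$. We put $T_0=n(J+2L)$. The polynomial bounds of Theorem 1 follow from the definitions and Bertrand's postulate.

## 5 Analysis

We condition on the seeds and initial clocks until the proof of Theorem 1.

An epoch of agent $i$ is *late* if it starts after stage $\tau+J$. Consider a window of a late epoch, starting at stage $t_0$. Call it *clean* if, for every $j$, the interval

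$$[\,t_0-\tau_{ij}-J,\ \ t_0+B-1-\tau_{ij}+J\,]\tag{4}$$

lies within a single epoch of $j$. In that case $\mu_j$ and $z_j$ are constant on (4), and their values are $\mathcal F_{t_0}$-measurable. The *true pattern* of $j$ is $\theta_j=(\mu_j,s_j)$, where

$$s_j=\kappa_i(t)-\kappa_j(t-\tau_{ij})\pmod{P_j}.$$

This shift does not depend on $t$.

A mixed profile $y$ is *compatible* with a phase $\varphi$ if, for every $j$,

- $y_j=a$ when $\varphi_j\in C_a(\theta_j)$ for an action $a$, and
- $y_j=z_j$ when $\varphi_j\in C_0(\theta_j)$.

The epoch is *good* if its chosen window is clean and each $\bar r(\varphi)$ is within $\eta$ of $u_i(y)$ for some $y$ compatible with $\varphi$.

**Lemma 4.** *Given the history before its window is chosen, a late epoch is good with probability at least $1-\delta$.*

*Proof.* Fix $j$. The $K$ intervals (4) start $B$ apart and have length at most $2B$. The epoch boundaries of $j$ are $KB$ apart. So at most two of the intervals straddle a boundary of $j$. The chosen window is therefore unclean with probability at most $2n/K\le\delta/2$.

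Now fix a clean window and condition on $\mathcal F_{t_0}$. Let $t$ be a stage in the window. By (2) and Markov's inequality, all the delays $d_{ij}(t)$ are within $J$ of $\tau_{ij}$, except with probability at most $n\sigma/J\le\eta/2$ given $\mathcal F_t$.

When they are, the aged profile in (1) is compatible with $\varphi(t)$. Indeed, if $\varphi_j(t)\in C_a(\theta_j)$, then the aged clock of $j$ is within $3J$ of $S(\mu_j,a)$. If $\varphi_j(t)\in C_0(\theta_j)$, then it is more than $3J$ from all these sets.

The profiles compatible with $\varphi$ form a compact convex set, so their values under $u_i$ form an interval. By (1), $E[r_i(t)\mid\mathcal F_t]$ is within $\eta/2$ of that interval at each of the $R$ stages with phase $\varphi$. The same holds for the average of these conditional means.

By the Azuma-Hoeffding inequality, $\bar r(\varphi)$ differs from this average by more than $\eta/2$ with probability at most $2e^{-R\eta^2/2}$. The sum over all $\Pi$ phases is at most $\delta/2$. ∎

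The next lemma removes the feedback loop. It assumes nothing about the strategies $z_j$ or the contents of the messages.

**Lemma 5.** *In a good epoch of agent $i$, a consistent list exists. For every consistent list $(\theta'_j)$:*

*(a) if $\theta'_j$ is not close to $\theta_j$, then $I_{ij}\le8\eta$;*

*(b) the resulting estimate satisfies $|\hat u-u_i|\le9n\eta$.*

*Proof.* If every $\varphi_j$ lies in a cell of $\theta_j$, then exactly one profile is compatible with $\varphi$, and it depends only on those cells. Hence the true list is consistent.

(a) For every agent $k$ and action $b$, some point of $C_b(\theta_k)$ lies in a cell of $\theta'_k$. If the two patterns are close, any center of $\theta'_k$ for $b$ will do. If they are not, Lemma 3 supplies the point.

Fix pure actions $a_{-j}$ for the agents other than $j$. For each $k\ne j$, take such a point in $C_{a_k}(\theta_k)$ and use it as both $\varphi_k$ and $\psi_k$. Given an action $a$ of agent $j$, use Lemma 3 to choose

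$$\varphi_j\in C_a(\theta_j)\cap C_0(\theta'_j),\qquad \psi_j\in C_0(\theta_j)\cap C_0(\theta'_j).$$

Consistency gives $|\bar r(\varphi)-\bar r(\psi)|\le2\eta$. The profiles compatible with $\varphi$ and $\psi$ are $(a,a_{-j})$ and $(z_j,a_{-j})$, respectively. Since the epoch is good,

$$|u_i(a,a_{-j})-u_i(z_j,a_{-j})|\le4\eta .$$

This holds for all $a$ and $a_{-j}$, so $I_{ij}\le8\eta$.

(b) Let $\varphi$ be the phase used to estimate the entry $(a_1,\dots,a_n)$. The estimate is within $\eta$ of $u_i(y)$ for some compatible $y$. If $\theta'_j$ is close to $\theta_j$, then $\varphi_j\in C_{a_j}(\theta_j)$, and so $y_j=a_j$. For every other $j$, replacing $y_j$ by $a_j$ changes $u_i$ by at most $8\eta$, by (a). The total error is at most $\eta+8n\eta\le 9n\eta$. ∎

Suppose now that all seeds are safe. In a good epoch, Lemma 5(b) gives $\hat v=v_i$, so the agent finds its true parents. By (3), each parent has influence above $\gamma>8\eta$. By Lemma 5(a), the agent reads the message of each parent exactly.

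Call layer $h$ of $M_i$ *correct* if $M_i(k,h)=v_k$ for every $k$ with a path of length at most $h$ to $i$, and $M_i(k,h)$ is blank for every other $k$.

**Lemma 6.** *Let all seeds be safe. At each stage $t\ge(h+1)(\tau+J+2L)$, layer $h$ of $M_i$ is incorrect with probability at most $(2n)^h\delta$. Almost surely, the stages at which it is incorrect have upper density at most $(2n)^h\delta$.*

*Proof.* The message held at stage $t$ was computed in the preceding epoch $E$. This epoch starts at a stage

$$s>t-2L\ge h(\tau+J+2L)+\tau+J,$$

so it is late. If $E$ is good, then layer 0 is correct.

Let $h\ge1$. A path of length at most $h$ from $k\ne i$ to $i$ consists of a path of length at most $h-1$ to a parent of $i$, followed by one arc. So layer $h$ is correct if $E$ is good and layer $h-1$ is correct in the message read from each parent.

The interval $E-\tau_{ij}$ meets at most two epochs of $j$. The message read from a parent $j$ is therefore the one it held at stage $s-\tau_{ij}$ or at stage $s+L-1-\tau_{ij}$. Both stages exceed $h(\tau+J+2L)$. By Lemma 4 and induction, the probability of error is at most

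$$\delta+2(n-1)(2n)^{h-1}\delta\le(2n)^h\delta.\tag{5}$$

For the density, Lemma 4 and the strong law for bounded martingale differences show that the epochs that are not good have upper density at most $\delta$, almost surely. As $E$ runs through the epochs of $i$, each of the two stages above runs through consecutive epochs of $j$. Thus (5) also holds for upper densities. ∎

*Proof of Theorem 1.* Lemma 2 shows that $x^*$ is an $\varepsilon$-equilibrium and gives (c). It also shows that $z_i=x_i^*$ whenever the agent has computed a correct layer $n-1$. For $t\ge n\tau+T_0$, there are three ways to have $x(t)\ne x^*$.

1. Some seed is unsafe. This has probability at most $\varepsilon/3$, by Lemma 1.
2. The seeds are safe, but some agent has not computed a correct layer $n-1$. This has probability at most $n(2n)^{n-1}\delta\le\varepsilon/3$, by the bound in Lemma 6.
3. Some agent is sending a pulse. Its message changes only between epochs and its clock is uniform, but the two may be dependent. We therefore bound this event by the event that some clock $\kappa_j$ is within $3J$ of any of the $N$ markers modulo $P_j$. There are at most $7NJ<\varepsilon P_j/(3n)$ such residues, so the probability is at most $\varepsilon/3$.

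This proves (a). With safe seeds, the second and third events each occur on a set of stages of upper density at most $\varepsilon/3$, almost surely. This proves (b). ∎

The proof uses only (1) and (2). It does not use $d_{ii}=0$, and the automata never consult their realized actions. Theorem 1 therefore also holds when play is simultaneous and all rewards are delivered a common, unknown number $\tau$ of stages late. For that model, let $\mathcal F_t$ contain only the states and the rewards already delivered. Then (1) holds for $t\ge\tau$ with every $d_{ij}=\tau$.

## 6 Limits

In this section each agent has two actions, and $p_i$ is its probability of action 1. Action 2 is always rewarded with probability $1/2$. The *advantage* of action 1 is its reward probability minus $1/2$.

We first show that the coefficient of $\tau$ in Theorem 1 cannot be improved.

**Theorem 2.** *For each $n\ge2$ there are two games and a prehistory with the following property. Let all delays between agents equal $\tau$. Let the agents use any rules based on their own actions and rewards, possibly with unlimited memory, shared randomness and knowledge of $\tau$. Then for each $t\le n\tau$, in one of the two games, $x(t)$ is a $\frac1{25}$-equilibrium with probability at most $1/2$.*

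*Proof.* For $i\ge2$, action 1 of agent $i$ is rewarded with probability $p_{i-1}$. Action 1 of agent 1 is rewarded with probability $1-\lambda p_n$, where $\lambda=1$ in the first game and $\lambda=2/3$ in the second.

In a $\frac1{25}$-equilibrium, an advantage of at least $0.1$ forces $p_i\ge0.6$, and an advantage of at most $-0.1$ forces $p_i\le0.4$. In the first game, $p_n\ge0.6$ would force $p_1\le0.4$, then $p_2\le0.4$, and finally $p_n\le0.4$. Hence $p_n<0.6$. In the second game, $p_n<0.6$ would force $p_1\ge0.6$, and finally $p_n\ge0.6$. Hence $p_n\ge0.6$.

Let all $p_i$ be 0 in the prehistory, and run the two games with the same random numbers. Agent 1 receives the same rewards before stage $\tau$, so $p_1(t)$ agrees in the two games for $t\le\tau$. By induction, $p_k(t)$ agrees for $t\le k\tau$. Thus $p_n(t)$ has the same law in both games for $t\le n\tau$, while the two games require disjoint sets of values. ∎

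The last two results use the matching-pennies games $\Gamma(p_1^*,p_2^*)$, for $(p_1^*,p_2^*)\in[\frac14,\frac34]^2$. The advantage of agent 1 is $(p_2-p_2^*)/2$, and that of agent 2 is $(p_1^*-p_1)/2$. All reward probabilities lie in $[\frac18,\frac78]$.

For $\varepsilon\le1/64$, every $\varepsilon$-equilibrium satisfies

$$|p_i-p_i^*|\le16\varepsilon\qquad(i=1,2).\tag{6}$$

Indeed, $p_2>p_2^*+16\varepsilon$ would force $p_1>7/8$. The advantage of agent 2 would then be below $-1/16$, forcing $p_2<16\varepsilon\le1/4$, a contradiction. The other three cases are symmetric.

The next result shows that the automata of Theorem 1 must depend on $\sigma$.

**Theorem 3.** *Fix any two finite automata and $0<\varepsilon\le1/64$. There are a game $\Gamma(p_1^*,p_2^*)$, a prehistory, and bounded delays, chosen with knowledge of the history, such that*

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\Pr[x(t)\text{ is an }\varepsilon\text{-equilibrium}]\le131\,\varepsilon.$$

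*Proof.* When its rewards are fair coin tosses, each automaton is a finite Markov chain that does not depend on the game. Call this its *fair chain*. In any of the games, with any delays, each transition has between $1/4$ and $7/4$ times its fair probability. So the closed communicating classes of the fair chain remain closed.

For such a class $C$, let $\pi_C$ be its stationary law. Let $U(C)$ be the smallest interval containing the probabilities of action 1 prescribed in $C$.

Take the constant prehistory $(p_1^*,p_2^*)$, and let $d_{21}=D$ for a large constant $D$. If $p_2^*$ lies weakly between two of $p_2(t-D),\dots,p_2(t-1)$, choose $d_{12}(t)$ at random so that the aged value of $p_2$ has mean $p_2^*$. The reward of agent 1 is then a fair toss for either action, and we call the stage *fair*. Otherwise set $d_{12}(t)=D$.

Both automata follow their fair chains for the first $D$ stages. Choose $H$ so that, from any state of any closed class $C$, the expected occupation law of agent 1's fair chain over $H$ stages is within $\varepsilon$ of $\pi_C$ in total variation. Then choose $D$ so large that the following hold in all the games.

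1. At stage $D$, the automata are in closed classes $C_1,C_2$, except with probability at most $\varepsilon$.
2. Once agent 2 is in a closed class, it visits every state of that class during any given $D$ consecutive stages, except with probability at most $\varepsilon/H$.

The second choice is possible because transition probabilities are at least a quarter of their fair values. The law of each $C_i$ does not depend on the game.

If $p_2^*\notin U(C_2)$, then by (6) an $\varepsilon$-equilibrium can occur after stage $D$ only if $p_2^*$ is within $16\varepsilon$ of $U(C_2)$.

If $p_2^*\in U(C_2)$, then any block of $H$ stages after stage $2D$ is entirely fair, except with probability at most $\varepsilon$. In such a block, couple agent 1 with its fair chain until the first unfair stage. By (6), the limit superior in the theorem is at most

$$3\varepsilon+\Pr\big[0<\mathrm{dist}(p_2^*,U(C_2))\le16\varepsilon\big]+E\big[\pi_{C_1}\{|p_1-p_1^*|\le16\varepsilon\}\big].$$

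Each of the last two terms is taken on the event that its class is defined. For $(p_1^*,p_2^*)$ uniform on $[\frac14,\frac34]^2$, each has mean at most $64\varepsilon$. So the bound is at most $131\varepsilon$ in some game. ∎

Finally, consider smooth rules of any finite order with a constant delay:

$$\dot y_i=f_i\big(y_i,\,e_j(t-\tau)\big),\qquad p_i=g_i(y_i),\qquad e_j=p_j-p_j^*,\quad j\ne i.\tag{7}$$

Here $f_i$ and $g_i$ are $C^1$ and do not depend on the game. The input $e_j$ determines the reward probabilities of agent $i$. Assume that for each constant input $e\in(-\frac14,\frac14)$ there is exactly one rest state, and that $\partial f_i/\partial y_i$ is invertible there. The reward-penalty equation of Billard [1994] qualifies. Its right side is a polynomial of degree at most two in $p_i$, positive at 0 and negative at 1.

**Theorem 4.** *Fix such rules and $0<\rho<1/4$. For all $(p_1^*,p_2^*)$ outside a set of area at most $8\rho^2$, every rest point of (7) with $|e_1|,|e_2|\le\rho$ is linearly unstable for all sufficiently large $\tau$.*

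*Proof.* Let $Q_i(e)$ be the value of $p_i$ at rest under the input $e$. It is $C^1$ by the implicit function theorem. Rest points of (7) solve

$$(p_1^*,p_2^*)=\Phi(e_1,e_2):=\big(Q_1(e_2)-e_1,\ Q_2(e_1)-e_2\big).$$

The Jacobian determinant of $\Phi$ is $1-q$, where $q=Q_1'(e_2)Q_2'(e_1)$. By the area formula, the part of $[-\rho,\rho]^2$ on which $|q|\le1$ has an image of area at most $2(2\rho)^2$. For games outside this image, every rest point in question has $|q|>1$.

The rest is the classical small-gain obstruction. Let $\Psi_i(\lambda)$ be the transfer function of the linearized rule of agent $i$. It is analytic near 0, and $\Psi_1(0)\Psi_2(0)=q$. Any $\lambda$ near 0 with

$$\Psi_1(\lambda)\Psi_2(\lambda)e^{-2\lambda\tau}=1$$

is a characteristic root. Put $\lambda=\zeta/\tau$. As $\tau\to\infty$, the left side converges locally uniformly to $qe^{-2\zeta}$, which equals 1 at a point with real part $\frac12\ln|q|>0$. By Hurwitz's theorem, there is a characteristic root with positive real part for all large $\tau$. ∎

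## 7 Conclusions

The conflict between accuracy and delay is real for a broad class of smooth rules, but it does not follow from limited memory or limited feedback. Given a bound on the jitter, fixed finite automata learn an approximate equilibrium of every game of a given size, with high probability, from information of any age. Their worst-case learning time is optimal up to an additive constant independent of the delay. They never come entirely to rest, since a sparse periodic signal carries the information they need.

The result establishes possibility and does not give a practical algorithm. The constants are large, the update uses exhaustive search, and all agents must follow the rule at the same rate of play.

Two questions remain open. The first is whether Theorem 3 holds for independent random delays with an unknown, widely spread distribution. The second is whether Theorem 1(b) can hold with probability one. The seeds could then no longer settle borderline choices between equilibria. The agents would apparently have to store their agreement in the noisy signals in transit, a task resembling one-dimensional fault-tolerant memory [Gács, 2001].
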